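# Scaling World Model RL with the Fewest Real Executions

Claude

*Autonomous unpublished manuscript*

**Abstract.** In reinforcement learning (RL) for research agents, trajectories are cheap to generate and expensive to execute. World Model RL grades them with a model and executes a fixed fraction as anchors. Its execution cost therefore grows linearly with training, and its guarantee requires the model's bias to be a monotone function of the true score. We determine, up to logarithms, how many executions are needed when the world model has arbitrary errors of root-mean-square size $\eta$. First, any optimizer can be given $\alpha$-accurate policy gradients, in mean square over its whole run, from $\widetilde\Theta(\Gamma M^2\eta^2/\alpha^2)$ executions. Here $M$ bounds the log-likelihood gradient and $\Gamma=\sum_\tau\max_t\pi_{\theta_t}(\tau)$ is the coverage of the run. Neither the number of steps nor the number of parameters appears, even in the logarithms. Second, under gradient domination with constant $\mu$, the minimax cost of an $\varepsilon$-optimal policy is

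$$\widetilde\Theta\Big(\frac{M^2\eta^2}{\mu\varepsilon}+\frac{M^3\eta^2}{\mu^{3/2}\sqrt\varepsilon}\Big),$$

and it drops to zero when $\eta$ is below a threshold that we locate up to a constant factor. The upper bound does not involve the smoothness constant. The lower bound holds even for algorithms that know the whole policy class and have unlimited computation.

## 1 Introduction

An automatic research agent writes a solution and is rewarded according to what happens when the solution runs. Yang et al. [1] observed that running solutions dominates the cost of training such agents. Their World Model RL (WMRL) predicts the outcomes instead, and it corrects the predictions with a small stream of real executions called anchors.

Two obstacles remain. The anchors are a fixed fraction of every batch, so execution still grows in proportion to training. Moreover, the correction is a monotone map of the predicted score, which cannot repair a model that ranks a flawed solution above a sound one. These are the errors that an optimizer learns to exploit [2]. This raises two questions:

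> **(i)** *Must real execution grow with the length of training when the world model can err arbitrarily?*
>
> **(ii)** *How many executions does it take to reach the true optimum with a world model of given quality?*

The answer to **(i)** is no. One must pay when the policy moves probability onto new trajectories, but the number of steps does not matter. The difficulty is that an optimizer overfits any executions that it reuses. We use free generation to learn this overfitting and cancel it.

We answer **(ii)** with matching bounds. Stochastic gradient ascent with fresh anchors and a control variate uses $\widetilde O\big(\frac L\mu\cdot\frac{M^2\eta^2}{\mu\varepsilon}\big)$ executions on an $L$-smooth objective. We replace the condition number $L/\mu$ by $1+M\sqrt{\varepsilon/\mu}$ and prove that this factor is necessary.

Our contributions are as follows:

- We introduce the *Anchor Ladder*, which reuses executions while the policy changes adaptively (Section 3).
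- We show that coverage determines the worst-case execution cost of a training run (Section 4.2).
- We determine the minimax execution cost under gradient domination (Section 4.3).

## 2 Related Work

**Proxies and policy optimization.** Prediction-powered and multi-fidelity methods combine a cheap signal with ground truth through control variates [3, 4, 5]. This lowers the variance of each step. Proxy-based optimization can also save steps, provided the Hessians of the proxy and the objective are close [6, 7]. We assume no such closeness. With only a stochastic gradient oracle of variance $\sigma^2$, the cost $\Omega(L\sigma^2/(\mu^2\varepsilon))$ is unavoidable [8].

The recent variance-reduced policy gradient bounds of [9, 10] require log-likelihood gradients that are Lipschitz in mean square, which we do not need. The lower bounds of [9] hide the trajectories from the learner. Cesani et al. [10] allow observed trajectories and match the accuracy exponent under weak gradient domination, but their lower bound does not track the domination constant. Neither work considers a world model.

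**Reusing data adaptively.** Adding noise lets one sample answer many adaptive queries [11]. The closest work is that of Gribelyuk et al. [12], who answer scalar queries about a fixed distribution on a domain $\mathcal U$ with $\widetilde O(\sqrt{\log|\mathcal U|}/\alpha^2)$ samples. The idea of a hierarchy of batches with geometrically increasing protection is theirs. Our queries are vectors with Euclidean error, their distribution is itself chosen adaptively, and our cost scales with the residual variance. When every sample must be paid for, $O(1/\alpha^2)$ adaptive gradient queries already need $\Omega(1/\alpha^3)$ samples in high dimension [13].

We borrow four further ideas. Coverage is the coverability coefficient [14] of the visited policies. Sharing one Poisson process among distributions appears in [15]. Our potential is of the drifting-game type [16]. Our hard instance combines gated chains [17] with the Euclidean embedding of trees due to Bourgain and Matoušek [18, 19].

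## 3 Method

We first fix the model (Section 3.1). We then share executions among policies (Section 3.2) and protect them against overfitting (Section 3.3).

### 3.1 Preliminaries

Policies $\pi_\theta$, $\theta\in\mathbb R^d$, are distributions on a finite set of trajectories. An *execution* of $\tau$ returns an independent outcome $R\in[0,1]$ with mean $r(\tau)$. The objective is $J(\theta)=\mathbb E_{\pi_\theta}r$, with supremum $J^\star$.

The world model has mean prediction $\hat r(\tau)\in[0,1]$, and $\hat J(\theta)=\mathbb E_{\pi_\theta}\hat r$. We call $y=R-\hat r(\tau)$ the residual and write $m(\tau)=\mathbb E[y^2\mid\tau]\le1$.

Only executions are charged. The learner knows the policy class and $\hat r$, so expectations of known functions are free. Remark 8 replaces these expectations by polynomially many rollouts.

An *optimizer* is any randomized rule that picks $\theta_t$ from the earlier gradient estimates $\hat g_1,\dots,\hat g_{t-1}$. The *coverage* of its run is $\sum_\tau\max_{t\le T}\pi_{\theta_t}(\tau)$.

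### 3.2 Sharing Anchors across Policies

Attach a height $u\in[0,1]$ to each trajectory. Write $x=(\tau,u)$, and let $\lambda$ be counting measure times Lebesgue measure. Step $t$ *visits* the set

$$B_t=\{(\tau,u):u\le\pi_{\theta_t}(\tau)\}.$$

A uniform point of $B_t$ is an on-policy rollout, and the coverage equals $\lambda(\bigcup_tB_t)$. With $P(\varphi)=\int\mathbb E[y\mid x]\,\varphi(x)\,d\lambda$, the policy gradient identity reads

$$\nabla J(\theta_t)=\nabla\hat J(\theta_t)+P\big(1_{B_t}\nabla\log\pi_{\theta_t}\big).\tag{1}$$

Fix a batch size $n$ and a coverage bound $\Gamma$. We repeat each request of the optimizer $\lceil n^2\Gamma/\eta^2\rceil$ times and average the answers. For the rest of this section, $T$ counts these repeated steps.

We sort points by how often they have been visited. For $0\le j\le\log_2(n\Gamma)$, let $H_j=2^j\lceil T/(n\Gamma)\rceil$. Let $A_t^j$ consist of the points of $B_t$ whose number of visits, including step $t$, lies in $[H_j,2H_j)$. An independent ladder for each $j$ estimates $P(\varphi_t^j)$, where

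$$\varphi^j_t=1_{A^j_t}\,\nabla\log\pi_{\theta_t}/M.$$

The estimate $\hat g_t$ is $\nabla\hat J(\theta_t)$ plus $M$ times the sum of the ladders' answers.

### 3.3 The Anchor Ladder

Fix $j$ and drop it from the notation. The ladder has $k=\lceil\log_2(\sqrt n/\eta)\rceil$ levels, with parameters

$$c_i=2^i\eta,\qquad \sigma_i=\frac{c_i\sqrt H}{n},\qquad\beta_i=\frac{n}{2c_iH},\qquad \ell=2\sqrt{\ln(1/\eta)}.$$

**Noisy anchors.** Level $i$ owns an independent Poisson process $\Pi_i$ of intensity $n\lambda$. A point is executed once, when it first lies in some $A_t$. Write $[y]_i$ for its residual clipped to $[-c_i,c_i]$. At step $t$, level $i$ reports

$$a_{i,t}=S_i(\varphi_t)+\sigma_iG_{i,t},\qquad S_i(\varphi)=\frac1n\sum_{(x,y)\in\Pi_i}[y]_i\,\varphi(x),$$

where the $G_{i,t}$ are independent standard Gaussian vectors. We set $S_0=0$ and $a_{0,t}=0$.

**Learned corrections.** Level $i$ also learns to predict $a_{i,t}-a_{i-1,t}$. For a standard normal $Z$, put

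$$\psi(w,s)=\tfrac12\,\mathbb E\big(|w+\sqrt sZ|-\ell\big)_+^2 ,\qquad s_t(x)=1-\frac{\#\{t'<t:x\in A_{t'}\}}H.$$

Starting from the function $U_{i,1}=0$, the level computes

$$p_{i,t}=\frac1{c_i}\int\partial_w\psi(U_{i,t},s_t)\,\varphi_t\,d\lambda,\qquad U_{i,t+1}=U_{i,t}+\beta_i\langle\varphi_t,\;a_{i,t}-a_{i-1,t}-p_{i,t}\rangle.\tag{2}$$

The ladder's answer is $\sum_{i=1}^kp_{i,t}$.

### 3.4 Discussion

Each function $\partial_w\psi(U_{i,t},s_t)/c_i$ is a correction to the world model's reward, and it is evaluated on free rollouts. The first level learns quickly and overfits its batch. Each later level has twice the noise of the one below, but it only needs to learn the overfitting of two adjacent batches, which is half as large. The two effects cancel, so all levels obey the same error bound. Their targets telescope to the top batch, which is too well hidden to be overfitted.

## 4 Theoretical Analysis

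We bound the cost of an arbitrary run in Section 4.2 and the cost of reaching the optimum in Section 4.3. All proofs are in Appendix B. The letters $c,C$ and the symbol $O(\cdot)$ refer to absolute constants.

### 4.1 Setup

**Assumption 1 (Policy and world model).** Each $\pi_\theta(\tau)$ is positive and continuously differentiable in $\theta$, with $\|\nabla\log\pi_\theta(\tau)\|\le M$. For a known $\eta\in(0,\frac12]$, we have $\mathbb E_{\pi_\theta}m\le\eta^2$ for all $\theta$.

The constant prediction $\frac12$ always achieves $\eta=\frac12$. With deterministic executions, the bias bound $B$ of [1] gives $\mathbb E_{\pi_\theta}m\le B^2$. Our assumption also permits rare errors of full size.

**Assumption 2 (Gradient domination).** $J$ is $L$-smooth, and $J^\star-J(\theta_0)\le\Delta_0$. Whenever $J^\star-J(\theta)\le\frac32\Delta_0$, we have $\|\nabla J(\theta)\|^2\ge2\mu(J^\star-J(\theta))$.

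This is the condition of [1], restricted to a superlevel set. Some restriction is needed. If it held on all of $\mathbb R^d$, gradient descent from a suboptimal point would decrease $J$ without bound, so a bounded $J$ would have to be constant.

### 4.2 The Cost of Any Training Run

> **Theorem 3 (Execution scales with coverage).** Let Assumption 1 hold, and fix $T$, $\Gamma\ge1$ and $\alpha>0$.
>
> (a) If $\alpha<M\eta$, then for every optimizer whose runs have coverage at most $\Gamma$, the Anchor Ladder achieves
> $$\frac1T\sum_{t=1}^T\mathbb E\|\hat g_t-\nabla J(\theta_t)\|^2\le\alpha^2\tag{3}$$
> with an expected number of executions of at most
> $$C\,\frac{\Gamma M^2\eta^2}{\alpha^2}\,\log^7\frac{\Gamma M}{\alpha}.$$
> If $\alpha\ge M\eta$, no executions are needed.
>
> (b) If $\Gamma$ is an integer and $\alpha\le M\eta/64$, every procedure that guarantees (3) for all such runs needs $c\,\Gamma M^2\eta^2/\alpha^2$ expected executions in the worst case, already for $T=\Gamma$.

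Fresh anchors at every step cost $TM^2\eta^2/\alpha^2$. The theorem replaces $T$ by the coverage, which is at most $T$ and also at most one plus the total-variation length of the run. It uses no smoothness. The optimizer may even know the world model's errors and steer toward them.

### 4.3 The Cost of Reaching the Optimum

Fix $M,\eta,\mu$ and $\varepsilon\in(0,1]$. Let $N^\star$ be the least $N$ for which some algorithm, using at most $N$ executions, returns an $\varepsilon$-optimal $\theta$ with probability at least $3/4$ on every instance of Assumptions 1 and 2. The algorithm knows everything except the law of the outcomes, and it may execute any trajectory. Define

$$\mathcal N=\frac{M^2\eta^2}{\mu\varepsilon}\Big(1+M\sqrt{\frac\varepsilon\mu}\Big),\qquad\eta_0=\max\Big\{\varepsilon,\frac{\sqrt{\mu\varepsilon}}M\Big\}.$$

> **Theorem 4 (Upper bound).** Uniformly in $L$, $d$ and $\Delta_0$,
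> $$N^\star\le C\,\mathcal N\log^7\Big(2+\frac{M^2}{\mu\varepsilon}\Big).$$
> If $\eta\le\eta_0/4$, then $N^\star=0$.

> **Theorem 5 (Lower bound).** If $\eta\ge C\eta_0$, then
> $$N^\star\ge c\,\mathcal N\big/\log^{3/2}\big(2+M\sqrt{\varepsilon/\mu}\big).$$
> This holds even with deterministic executions, $|r-\hat r|\le\eta$ everywhere, $\Delta_0\le4\varepsilon$ and $L=O(\mu+M^2\varepsilon)$.

The first factor of $\mathcal N$ is the cost of one gradient at the accuracy $\sqrt{\mu\varepsilon}$ needed at the end of training. The second is the coverage of that last stretch. Thus, when $\varepsilon\le\mu/M^2$, the whole optimization costs only a polylogarithmic factor more than its last gradient, however ill-conditioned the objective is.

## 5 Conclusion

When generation is free, the cost of execution is governed by the squared error of the world model and the coverage of the run. We proved matching bounds for serving an arbitrary optimizer and for reaching the optimum, with no structural assumption on the bias. The results are theoretical, and we have not optimized constants or logarithms. As in the analysis of [1], the world model affects only the rewards. Errors in intermediate observations would also change the trajectory distribution, and that case remains open.

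## Appendix A: Notation

| Symbol | Meaning |
|---|---|
| $y,\ m,\ \eta$ | residual, its conditional second moment, its on-policy root-mean-square bound |
| $\Gamma,\ \alpha$ | coverage bound, gradient accuracy |
| $B_t,\ A_t,\ H$ | visited set, the part given to one ladder, that ladder's visit limit |
| $P,\ S_i$ | true and empirical residual functionals |
| $n,\ k$ | batch size, number of levels |
| $c_i,\ \sigma_i,\ \beta_i$ | clipping level, noise level, learning rate |

Symbols introduced in the lower-bound constructions are local to them.

## Appendix B: Proofs

We prove the theorems in order and collect the auxiliary lemmas in Appendix B.5.

### B.1 Warm-up: the uncorrected world model

By Cauchy–Schwarz and (1),

$$|J-\hat J|\le\eta,\qquad\|\nabla J-\nabla\hat J\|\le M\eta.\tag{4}$$

All our hard instances have one form. The world model is $\hat r\equiv\frac12$, and trajectories come in pairs $(u,\pm)$. Executing $(u,\pm)$ returns $\frac12\pm\eta\xi$, where $\xi$ is a random sign whose mean, the *tilt* of $u$, lies in $[-\frac12,\frac12]$. Hence $m\equiv\eta^2$. For tilts $b$ and $b'$, bounding KL divergence by $\chi^2$ divergence gives

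$$\mathrm{KL}\le\tfrac43(b-b')^2\quad\text{per execution}.\tag{5}$$

### B.2 Proof of Theorem 3

**Part (a).** The case $\alpha\ge M\eta$ follows from (4). Otherwise, by convexity, it suffices to prove (3) for the repeated steps.

*Step 1: each ladder is accurate.* A point lies in at most $H_j$ of the sets $A^j_t$. Every point of $A^j=\bigcup_tA_t^j$ is visited at least $H_j$ times, so

$$H_j\lambda(A^j)\le\sum_t\lambda(B_t)=T,\qquad H_j\int_{A^j}m\,d\lambda\le\sum_t\int_{B_t}m\,d\lambda\le\eta^2T.$$

The repetition ensures $H_j\ge n/\eta^2$. Lemma 7 therefore applies, with the optimizer and the other ladders regarded as the source of the queries. Each ladder has root-mean-square error at most $11k\eta\sqrt{\ell/n}$. Since $\lambda(A^j)\le\Gamma$, it uses at most $kn\Gamma$ executions in expectation.

*Step 2: the remainder is small.* The sets $A_t^j$ partition $B_t$, except for the set $I_t$ of points with fewer than $H_0$ visits. A point lies in at most $H_0-1\le T/(n\Gamma)$ of the sets $I_t$, so $\sum_t\lambda(I_t)\le T/n$. By Cauchy–Schwarz, the part of (1) carried by $I_t$ has squared norm at most $M^2\eta^2\lambda(I_t)$.

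*Step 3: choose $n$.* There are $k'\le1+\log_2(n\Gamma)$ ladders. The total root-mean-square error is at most

$$\frac{M\eta}{\sqrt n}\big(1+11kk'\sqrt\ell\big).$$

Put $\mathcal L=\log(\Gamma M/\alpha)$ and $n=\lceil C'(M\eta/\alpha)^2\mathcal L^5\rceil$. Since $2\le1/\eta<M/\alpha$, we have $k,k'=O(\mathcal L+\log C')$ and $\ell=O(\mathcal L)$. For a large constant $C'$, the error is at most $\alpha$, and the cost $kk'n\Gamma$ is as claimed.

**Part (b).** For $\theta=(z,z')\in\mathbb R^2$ and $j=1,\dots,\Gamma$, take

$$\pi_\theta(j,\pm)=\frac{w_j(z)}2\Big(1\pm\frac12\sin\frac{Mz'}2\Big),\qquad w_j(z)\propto e^{-\sqrt{1+(Mz/4-4j)^2}},\qquad\sum_jw_j=1.$$

Both partial derivatives of $\log\pi_\theta$ are at most $M/2$ in absolute value. Give pair $j$ the tilt $v_j\kappa$, where the $v_j$ are independent uniform signs and $\kappa=32\alpha/(M\eta)\le\frac12$.

The run visits $\theta_j=(16j/M,0)$ for $j=1,\dots,\Gamma$. There $w_j\ge\frac34$, so $\partial_{z'}J=\frac{M\eta\kappa}4\sum_iw_iv_i$ has sign $v_j$ and magnitude at least $4\alpha$.

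Suppose the expected number of executions is at most $\Gamma/(12\kappa^2)$. By (5), the KL divergence caused by flipping $v_j$, averaged over $v$ and $j$, is at most $4/9$. By Pinsker's inequality, the estimated sign is wrong with average probability at least $\frac12(1-\sqrt{2/9})>\frac14$. The mean squared error then exceeds $4\alpha^2$. ∎

### B.3 Proof of Theorem 4

*Step 1: one stage.* Suppose the current gap $J^\star-J$ is at most $\Delta\le\Delta_0$, and fix $\delta\in(0,1)$. Run

$$\theta_{t+1}=\theta_t+\gamma\hat g_t\quad\text{for }T=\lceil12L/\mu\rceil\text{ steps},\qquad\gamma=\frac6{\mu T}\le\frac1{2L}.$$

If a step would make the path longer than $6\sqrt{\Delta/\mu}$, freeze the iterate for the rest of the stage.

Since $\sum_\tau\|\nabla\pi_\theta(\tau)\|\le M$, the coverage is at most $\Gamma=1+6M\sqrt{\Delta/\mu}$. Apply Theorem 3 with $\alpha^2=\delta\mu\Delta/12$, and write $e_t=\hat g_t-\nabla J(\theta_t)$. By Markov's inequality, with probability at least $1-\delta$,

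$$\frac\gamma2\sum_t\|e_t\|^2\le\frac\Delta4.\tag{6}$$

*Step 2: on (6), the gap halves.* By smoothness, an unfrozen step satisfies

$$J(\theta_{t+1})\ge J(\theta_t)+\frac\gamma2\|\nabla J(\theta_t)\|^2+\frac\gamma4\|\hat g_t\|^2-\frac\gamma2\|e_t\|^2.\tag{7}$$

Summing over any initial sequence of such steps gives

$$\frac\gamma2\sum\|\nabla J(\theta_t)\|^2+\frac\gamma4\sum\|\hat g_t\|^2\le\frac{5\Delta}4.\tag{8}$$

By Cauchy–Schwarz, their total length is at most $\sqrt{5\Delta\gamma T}=\sqrt{30\Delta/\mu}$. This also covers the first step that would trigger freezing, so freezing never occurs.

By (6) and (7), the gap rises by at most $\Delta/4$ over any interval of steps. Gradient domination therefore holds throughout the stage. If the gap were always at least $\Delta/4$, the first term of (8) would be at least $3\Delta/2$, which is impossible. So some iterate has gap below $\Delta/4$, and the last one has gap at most $\Delta/2$.

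*Step 3: sum the stages.* Run stages with $\Delta=\Delta_0,\Delta_0/2,\dots$ while $\Delta>\varepsilon$. For the stage with $\Delta\in(2^i\varepsilon,2^{i+1}\varepsilon]$, take $\delta=2^{-i/4}/60$. These probabilities sum to less than $1/8$. The expected cost of that stage is

$$O\Big(2^{-i/4}\,\mathcal N\,\big[i+\log(2+M^2/(\mu\varepsilon))\big]^7\Big),$$

and these costs sum to the claimed order. Stopping at eight times this bound adds at most $1/8$ to the failure probability.

*Step 4: the free regime.* If $\eta\le\varepsilon/4$, any $\varepsilon/2$-maximizer of $\hat J$ is $\varepsilon$-optimal by (4). If $\eta\le\sqrt{\mu\varepsilon}/(4M)$, the choice $\hat g_t=\nabla\hat J(\theta_t)$ satisfies (6) in every stage. ∎

### B.4 Proof of Theorem 5

We first use random outcomes and prove the bound for success probability $0.7$. Put $Q=M\sqrt{\varepsilon/\mu}$, and let $Q_0$ be a large constant.

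*Step 1: the case $Q\le Q_0$.* Let $h=\sqrt{\varepsilon/(2\mu)}$ and $a=\frac12\min(1,Mh)$. Use one pair, with $\pi_\theta(\pm)=\frac12(1\pm a\sin(\theta/h))$, so that $|\nabla\log\pi_\theta|\le M$. Its tilt is $v\kappa$, where $v=\pm1$ is unknown and $\kappa=2\varepsilon/(a\eta)\le6\eta_0/\eta\le\frac12$. Then

$$J(\theta)=\tfrac12+2\varepsilon v\sin(\theta/h).$$

Take $\theta_0=0$, $\Delta_0=2\varepsilon$ and $L=4\mu$. Where the gap is at most $3\varepsilon$, we have $v\sin(\theta/h)\ge-\frac12$. There $J'^2\ge(\varepsilon/h^2)(J^\star-J)=2\mu(J^\star-J)$.

An $\varepsilon$-optimal point determines $v$. By (5) and Pinsker's inequality, finding one takes $\Omega(\kappa^{-2})=\Omega(\eta^2/\eta_0^2)$ executions. This is $\Omega(\mathcal N)$ when $Q\le Q_0$.

*Step 2: a hidden leaf for $Q>Q_0$.* Set $K=60$ and $\varrho=\sqrt{1+\ln D}$, where $D$ is the largest even integer with $D\sqrt{1+\ln D}\le Q/(63K)$. Then $D\ge128$ and $D=\Omega(Q/\sqrt{\log Q})$.

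View the nodes of a binary tree of depth $D$ as strings of signs, and choose a leaf $v$ uniformly. Let $\mathrm{pre}(u)$ be the length of the common prefix of $u$ and $v$, and put

$$f(u)=2\,\mathrm{pre}(u)-|u|.$$

Add an extra index $*$, with $f(*)=D$ and $\mathrm{pre}(*)=-1$.

Use the policy of Lemma 9, evaluated at $M\theta/(18\varrho)$. Give pair $u$ the tilt $\kappa f(u)$, where $\kappa=8\varepsilon/(c_\star KD\eta)$. The condition $\eta\ge C\varepsilon$ ensures $\kappa D\le\frac12$. The objective is

$$J(\theta)=\frac12+\frac{4\varepsilon}{KD}\,F\Big(\frac{M\theta}{18\varrho}\Big).$$

By Lemma 9(a,b), Assumption 2 holds with $\theta_0=0$, $\Delta_0=4\varepsilon$ and $L=O(M^2\varepsilon)$. Indeed, on the required set,

$$\|\nabla J\|^2\ge\frac{\varepsilon M^2}{1944K^2D^2\varrho^2}(J^\star-J)\ge2\mu(J^\star-J).$$

By Lemma 9(c), an $\varepsilon$-optimal output identifies a node $\hat u$ with $\mathrm{pre}(\hat u)\ge D/2$.

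*Step 3: every level must be paid for.* Let $n_0=\lfloor1/(512\kappa^2)\rfloor\ge128$. Given an algorithm with $N$ executions, append $n_0$ executions of $(\hat u,+)$.

Fix $0\le j<D/2$. Call an execution at $u$ *$j$-deep* if $\mathrm{pre}(u)\ge j$. Stop the history at the $n_0$-th such execution, or at the end if there are fewer. Let $\mathbb P$ be the joint law of $v$ and the stopped history. Let $\mathbb P'$ be the same law when $\mathrm{pre}(u)$ is replaced by $\min(\mathrm{pre}(u),j)$ in the tilts.

Under $\mathbb P'$, the symbols of $v$ after position $j$ remain uniform given the history and the first $j$ symbols. At each $j$-deep execution, the conditional mean of $(\mathrm{pre}(u)-j)^2$ is thus at most $\sum_{i\ge1}(2i-1)2^{-i}=3$. Other executions have the same law in both experiments. By the chain rule and (5),

$$\mathrm{KL}(\mathbb P'\|\mathbb P)\le16\kappa^2n_0\le\tfrac1{32},$$

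so the total variation distance is at most $1/8$.

Consider the event that $n_0$ executions are $j$-deep and more than half of these are $(j+1)$-deep. Given the history and the first $j$ symbols, at most one value of $v_{j+1}$ produces this event. Its probability is therefore at most $1/2$ under $\mathbb P'$, and at most $5/8$ under $\mathbb P$.

On success, $n_0$ executions that are $j$-deep do occur. Hence, with probability at least $0.7-5/8>1/16$, at least $n_0/2$ executions have $\mathrm{pre}(u)=j$ exactly. Summing over $j$ gives $N+n_0\ge Dn_0/64$. Therefore

$$N\ge\frac{Dn_0}{128}=\Omega\Big(\frac{D^3\eta^2}{\varepsilon^2}\Big)=\Omega\Big(\frac{\mathcal N}{\log^{3/2}Q}\Big).$$

*Step 4: deterministic outcomes.* Split each trajectory into many equally likely copies. Assign them fixed outcomes $\frac12\pm\eta$ in uniformly random order, adjusting one entry within this range so that the average is exact. This leaves $J$ unchanged.

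Repeating an execution now reveals nothing. As the number of copies grows, any $N$ distinct executions converge in total variation to independent draws. An algorithm that succeeds with probability $3/4$ on all these instances would thus give success probability $0.7$ above. ∎

### B.5 Auxiliary lemmas

The first two lemmas concern one ladder. Its queries $(A_t,\varphi_t)$ may depend on its earlier reports and on independent outside randomness. We call a quantity *observable* if it is a function of the reports and this randomness. Put $A=\bigcup_tA_t$. We assume that $H\ge n/\eta^2$ and that every run satisfies the following conditions.

1. $\|\varphi_t\|\le1_{A_t}$ and $\lambda(A_t)\le1$.
2. Each point lies in at most $H$ of the sets $A_t$.
3. $\lambda(A)\le T/H$ and $\int_Am\,d\lambda\le W$, where $W=\eta^2T/H$.

The first lemma shows that overfitting acts like a small perturbation of the reward.

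**Lemma 6 (Overfitting).** For each $0\le i\le k$, there is a random function $h_i$ such that

$$\mathbb E[S_i(U)-P(U)]=\mathbb E\int h_iU\,d\lambda$$

for every observable square-integrable $U$ supported on $A$. It satisfies

$$\mathbb E\int|h_i|\,d\lambda\le\frac{2W}{c_i},\qquad\mathbb E\int h_i^2\,d\lambda\le\frac{4W}{c_i^2}.$$

Each level $i\ge1$ makes $n\,\mathbb E\lambda(A)$ executions in expectation.

*Proof.* For $i=0$, take $h_0=-1_A\mathbb E[y\mid x]$. The bounds follow from condition 3, Cauchy–Schwarz and $c_0=\eta$.

For $i\ge1$, regard the residuals as marks drawn in advance. We use the Mecke formula [20, Theorem 4.1]. For a Poisson process $\Pi$ with intensity $\nu$, it states that

$$\mathbb E\sum_{z\in\Pi}g(z,\Pi)=\int\mathbb E\,g(z,\Pi+\delta_z)\,\nu(dz).$$

Condition on all the point processes and on the outside randomness. Adding $(x,y)$ to $\Pi_i$ shifts the conditional mean of $a_{i,t}$ by $[y]_i\varphi_t(x)/n$. The likelihood ratio of the full sequence of reports is therefore

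$$\Lambda_{x,y}=\exp\sum_t\Big(\langle d_t,G_{i,t}\rangle-\tfrac12\|d_t\|^2\Big),\qquad d_t=\frac{[y]_i\varphi_t(x)}{n\sigma_i}.$$

Write $\mathbb E_y$ for the average over the added mark. The Mecke formula gives the claimed identity with

$$h_i(x)=1_A(x)\Big(\mathbb E_y\big[[y]_i(\Lambda_{x,y}-1)\big]+\mathbb E_y\big[[y]_i-y\big]\Big).$$

Conditions 1 and 2 give $\sum_t\|d_t\|^2\le[y]_i^2/c_i^2\le1$. The event that $x$ first enters at step $t$ is decided before the noise of that step, and on this event all earlier $d_{t'}$ vanish. The exponential martingales for $(d_t)$ and $(2d_t)$ then show that

$$\mathbb E[\Lambda_{x,y}\mid x\in A]=1,\qquad\mathbb E[(\Lambda_{x,y}-1)^2\mid x\in A]\le e^{[y]_i^2/c_i^2}-1\le\frac{2y^2}{c_i^2}.$$

Also $|[y]_i-y|\le y^2/(4c_i)$. By Minkowski's inequality,

$$\mathbb E[h_i(x)^2\mid x\in A]^{1/2}\le\big(\sqrt2+\tfrac14\big)\frac{m(x)}{c_i}\le\frac{2m(x)}{c_i}.$$

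Integrating, with $m^2\le m$ and condition 3, proves both bounds. Finally, the Mecke formula gives the expected number of points of $\Pi_i$ in $A$ as $n\int\mathbb E_y\mathbb E[1_A(x)\Lambda_{x,y}]\,d\lambda=n\,\mathbb E\lambda(A)$. ∎

The second lemma shows that each level learns this perturbation at the same cost.

**Lemma 7 (Accuracy of a ladder).** The ladder makes $kn\,\mathbb E\lambda(A)$ executions in expectation, and

$$\Big(\frac1T\sum_t\mathbb E\Big\|P(\varphi_t)-\sum_ip_{i,t}\Big\|^2\Big)^{1/2}\le11k\eta\sqrt{\frac\ell n}.$$

*Proof.* The count follows from Lemma 6. The function $\psi$ is even, convex and $1$-smooth in $w$. By convexity, it is nondecreasing in $s$. In particular $|\partial_w\psi|\le|w|$, so by induction all quantities below have finite moments. Moreover,

$$\psi(0,1)=\int_0^\infty w\,\mathbb P(|Z|>\ell+w)\,dw\le e^{-\ell^2/2}=\eta^2.$$

*Step 1: one update.* Fix a level $i$, and write $c,\beta,U_t,p_t$ for its quantities. Put $D=S_i-S_{i-1}$ and $e_t=D(\varphi_t)-p_t$. The update (2) adds $\beta\langle\varphi_t,e_t+\zeta_t\rangle$ to $U_t$, where $\zeta_t$ is fresh centered Gaussian noise with covariance at most $2\sigma_i^2I$.

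At a point $x\in A_t$, the noise in this increment has variance at most $2\beta^2\sigma_i^2\le1/H$, while $s_t(x)$ drops by $1/H$. By the definition of $\psi$ and its monotonicity in $s$,

$$\mathbb E_{\zeta_t}\psi(U_{t+1},s_{t+1})\le\psi(U_t+\beta\langle\varphi_t,e_t\rangle,s_t)\le\psi(U_t,s_t)+\beta\,\partial_w\psi(U_t,s_t)\langle\varphi_t,e_t\rangle+\frac{\beta^2}2\|e_t\|^2.$$

Nothing changes outside $A_t$. Define $\Psi_t=\frac1c\int[\psi(U_t,s_t)-\psi(0,1)]\,d\lambda$, so that $\Psi_1=0$. Then

$$\mathbb E[\Psi_{t+1}-\Psi_t]\le\beta\,\mathbb E\langle p_t,e_t\rangle+\frac{\beta^2}{2c}\mathbb E\|e_t\|^2,\qquad\mathbb E[D(U_{t+1})-D(U_t)]=\beta\,\mathbb E\langle D(\varphi_t),e_t\rangle.$$

The condition $H\ge n/\eta^2$ gives $\beta\le c$. Subtracting and summing over $t$ yields

$$\frac\beta2\sum_t\mathbb E\|e_t\|^2\le\mathbb E[D(U_{T+1})-\Psi_{T+1}].\tag{9}$$

*Step 2: the terminal value.* Write $U=U_{T+1}$ and $h=h_i-h_{i-1}$. Since $c_{i-1}=c/2$, Lemma 6 gives

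$$\mathbb E D(U)=\mathbb E\int hU\,d\lambda,\qquad\mathbb E\int|h|\,d\lambda\le\frac{6W}c,\qquad\mathbb E\int h^2d\lambda\le\frac{36W}{c^2}.$$

We also have

$$hU\le\ell|h|+\frac c2h^2+\frac{(|U|-\ell)_+^2}{2c},\qquad\Psi_{T+1}\ge\int\frac{(|U|-\ell)_+^2}{2c}\,d\lambda-\frac Wc.$$

The second inequality holds because the integrand of $\Psi_{T+1}$ vanishes outside $A$ and $\lambda(A)\psi(0,1)\le W$. The right side of (9) is thus at most $(6\ell+19)W/c$. Since $\ell\ge2\sqrt{\ln2}$,

$$\sum_t\mathbb E\|e_t\|^2\le\frac{4(6\ell+19)\eta^2T}n\le\frac{81\ell\eta^2T}n.\tag{10}$$

This bound is the same at every level.

*Step 3: telescope.* Restore the level index. Let $z_t=P(\varphi_t)-\sum_ip_{i,t}$ and $X^2=\sum_t\mathbb E\|z_t\|^2$. Then

$$z_t=\sum_ie_{i,t}-(S_k-P)(\varphi_t).$$

The function $V=\sum_t\langle z_t,\varphi_t\rangle$ is observable, because $P$ is not random. Conditions 1 and 2 give $\mathbb E\int V^2d\lambda\le HX^2$. Take inner products with $z_t$ and sum over $t$. By (10) and Lemma 6,

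$$X^2\le9k\eta\sqrt{\frac{\ell T}n}\,X+\frac{2\sqrt{WH}}{c_k}X.$$

Since $WH=\eta^2T$ and $c_k\ge\sqrt n$, the claim follows. ∎

**Remark 8 (Finite generation).** The integral in (2) can be replaced by an average over $q$ fresh uniform points of $B_t$. Their random seeds count as outside randomness, so Lemma 6 is unchanged. The sampling error $\xi_t$ is conditionally centered, with $\mathbb E\|\xi_t\|^2\le\mathbb E\int U_t^2d\lambda/(c^2q)$.

Let $\mathcal E=\sum_t\mathbb E\|e_t\|^2$ and $\Xi=\sum_t\mathbb E\|\xi_t\|^2$. Steps 1 and 2 now give $\mathcal E\le81\ell\eta^2T/n+\Xi$. Condition 2 gives $\mathbb E\int U_t^2d\lambda\le H\beta^2(\mathcal E+\Xi)+T$. For $q\ge3TH+Tn/\eta^4$, we obtain $\Xi\le(\mathcal E+\Xi)/3+\eta^2T/n$, and hence $\mathcal E+\Xi=O(\ell\eta^2T/n)$.

Likewise, $q$ noisy world model calls with values in $[0,1]$ estimate $\nabla\hat J$ with mean squared error at most $M^2/q$. So Theorem 3(a) holds up to constants with polynomially many rollouts.

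The last lemma supplies the landscape for Theorem 5. The hidden leaf enters only through the rewards, so knowledge of the policy class reveals nothing about it.

**Lemma 9 (A tree with a gradient-dominated objective).** Let $D\ge128$, and define $K,\varrho,\mathrm{pre},f$ as in Appendix B.4. There are an absolute constant $c_\star>0$, a positive $C^1$ policy family with $\|\nabla\log\pi_\theta\|\le18\varrho$, and a map $\hat u(\theta)$, none depending on $v$, such that

$$F(\theta)=\frac2{c_\star}\sum_uf(u)\big(\pi_\theta(u,+)-\pi_\theta(u,-)\big)$$

has the following properties for every leaf $v$. The sum includes $u=*$.

(a) $F$ is $O(D)$-smooth, $F(0)=0$, and $\max F=KD$.

(b) $\|\nabla F\|^2\ge(KD-F)/(24KD)$ wherever $F\ge-KD/2$.

(c) If $F(\theta)\ge3KD/4$, then $\mathrm{pre}(\hat u(\theta))\ge D/2$.

*Proof.* Fix three nondecreasing functions with Lipschitz derivatives:

- $\omega$ is $0$ on $(-\infty,1]$, equals $(t-1)^2$ on $[1,\frac32]$, and is $1$ on $[2,\infty)$.
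- $\vartheta$ is $0$ on $(-\infty,20]$ and $1$ on $[40,\infty)$, with $\vartheta'\le\frac1{10}$.
- $\rho$ is $0$ on $(-\infty,-1]$, equals $(t+1)^2/4$ on $[-1,1]$, and equals $t$ on $[1,\infty)$.

Note that $\rho(t)-\rho(-t)=t$ and $\rho(t)+\rho(-t)\le\max(1,|t|)$.

*Step 1: a tube around the tree.* Write $\theta=(s,z)$, with one coordinate $s_u$ for each internal node. For leaves, set $s_u=0$. If $u$ is the child $p\pm$ of $p$, put $a_u=\pm s_p$. At the root, put $a_u=K$. Define

$$\Phi(s)=\sum_{u\text{ internal}}\big[\omega(|s_u|)\,\omega(K-a_u)+\omega(|s_u|-K)\big].$$

If $\Phi<1$, then every $|s_u|<K+2$, and $|s_u|\ge2$ forces $a_u>K-2$. The nodes with $a_u>20$ then form a single path from the root. Let $\hat u(\theta)$ be its last node, or the root if $\Phi\ge1$. Earlier nodes on this path have $|a_u-K|<2$.

*Step 2: the height along the tree.* For $u$ with parent $p$, let $\iota_u=f(u)-f(p)$. This is $1$ if $u$ is a prefix of $v$ and $-1$ otherwise. Put $\iota_u=1$ at the root. Define

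$$H_u=Kf(u)+\iota_u(a_u-K)+\begin{cases}\iota_{u+}\rho(s_u)+\iota_{u-}\rho(-s_u),&u\text{ internal},\\[2pt]-\frac{1+\iota_u}2\,\rho(a_u-K),&u\text{ a leaf},\end{cases}$$

$$\chi_u=\vartheta(a_u)\big(1-\vartheta(|s_u|)\big),\qquad H=\sum_u\chi_uH_u.$$

Suppose $\Phi<1$, and let $u=\hat u$ have parent $p$. Then $H=\vartheta(a_u)H_u+(1-\vartheta(a_u))H_p$, with the second term absent at the root.

For each $w$ with $\chi_w>0$, we have $H_w\le Kf(w)+80$. For prefixes of $v$, this improves to $H_w\le Kf(w)+42$. Proper prefixes have $f\le D-1$, nodes that are not prefixes have $f\le D-2$, and $H_v=KD-\rho(K-a_v)$. Hence $H\le KD$ on $\{\Phi<1\}$.

*Step 3: spread out the branches.* Let the $e_w$ be orthonormal vectors. Summing over nonempty prefixes $w$ of $u$, put

$$Z_u=\Big(\sum_we_w,\ \ \frac1\varrho\sum_w\sqrt{|u|-|w|+1}\;e_w\Big).$$

Since $(\sqrt j-\sqrt{j-1})^2\le1/j$, adjacent nodes have images at distance at most $\sqrt2$. For nodes at tree distance $t$, the coordinates below their last common ancestor give

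$$\|Z_u-Z_{u'}\|^2\ge t+\frac{t^2}{4\varrho^2}.\tag{11}$$

With $p(u)$ the parent of $u$ and $\Lambda=24KD$, define

$$Z(s)=\sum_{u\ne\text{root}}\vartheta(a_u)(Z_u-Z_{p(u)}),\qquad V=\Phi(s)+\|z-Z(s)\|^2,$$

$$F=\big(1-\omega(8V)\big)(H+\Lambda-\Lambda V)-\Lambda.$$

Step 6 shows that this $F$ has the form in the statement. We have $F=H-\Lambda V$ when $V\le\frac18$, and $F\le-2KD$ otherwise. Also $F$ is constant on $\{V\ge\frac14\}$. On $\{\Phi<1\}$, the point $Z(s)$ lies on the segment between the images of $\hat u$ and its parent, and the Jacobian of $Z$ has norm at most $1$.

*Step 4: parts (a) and (c).* Each term of $\Phi$ involves at most two coordinates, and each coordinate occurs in at most four terms. So $\Phi$ is $O(1)$-smooth. Since $\Phi\ge0$, this gives $\|\nabla\Phi\|^2=O(\Phi)$.

Near any point with $\Phi<1$, only $O(1)$ terms of $H$ and $Z$ vary. On $\{V<1\}$, the values, gradients and local smoothness constants are therefore $O(1)$ for $V$ and $O(D)$ for $H$. Hence $F$ is $O(D)$-smooth.

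Direct substitution gives $F(0)=0$. The value $KD$ is attained by setting $a_u=K+1$ on the nonempty prefixes of $v$, the other coordinates of $s$ to zero, and $z=Z(s)$. This proves (a).

If $F\ge3KD/4$, then $V\le\frac18$. Since $f\le\mathrm{pre}$ on the tree, Step 2 gives $3KD/4\le H\le K\,\mathrm{pre}(\hat u)+80$. This proves (c).

*Step 5: part (b).* Here $V\le\frac18$. Change variables to $(s,z')$ with $z'=z-Z(s)$, so that $F$ becomes

$$\tilde F=H-\Lambda\Phi-\Lambda\|z'\|^2,\qquad\|\nabla\tilde F\|\le2\|\nabla F\|.$$

Let $u=\hat u$, $a=a_u$ and $b=s_u$. With the other coordinates fixed, locally

$$\Phi=\omega(|b|)\,\omega(K-a)+\omega(a-K)+\text{const}.$$

In each of the following cases, we give a unit coordinate direction along which $\Phi$ does not increase and $H$ has derivative at least $\frac12$.

- Suppose $a\le40$. Then $|b|<2$ and $|H_u-H_p|\le4$. Thus $\partial_aH=\iota_u+\vartheta'(a)(H_u-H_p)$ has magnitude at least $0.6$, while $\partial_a\Phi=0$. Move $a$ in the direction $\iota_u$.
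- Suppose $a>40$ and $u$ is not a prefix of $v$. Then $H=\text{const}-a-\rho(b)-\rho(-b)$. If $|b|\ge1$, decrease $|b|$. Otherwise decrease $a$.
- Suppose $a>40$ and $u$ is a proper prefix of $v$. Then $H=\text{const}+a+v_{|u|+1}b$. If $a<K-1$, increase $a$. Otherwise move $b$ in the direction $v_{|u|+1}$.
- Suppose $u=v$ and $40<a<K-1$. Increase $a$.

In these cases $\|\nabla\tilde F\|^2\ge\frac14\ge(KD-F)/(6KD)$.

The remaining case is $u=v$ with $a\ge K-1$. Here

$$KD-F=\rho(K-a)+\Lambda\Phi+\Lambda\|z'\|^2.$$

Locally, $\Phi$ is a sum of terms of the form $\omega(\pm s_w+\text{const})$, with at most one nonzero term per coordinate. Each term is at most $\frac18$, a range in which $\omega'^2=4\omega$. So $\|\nabla\Phi\|^2=4\Phi$.

Also $\rho'(K-a)^2=\rho(K-a)$. The term $\rho(K-a)$ varies only for $a<K+1$, whereas $\Phi$ varies with $a$ only for $a>K+1$. Therefore

$$\|\nabla\tilde F\|^2=\rho(K-a)+4\Lambda^2\Phi+4\Lambda^2\|z'\|^2\ge KD-F.$$

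This proves (b).

*Step 6: realize $F$ by a policy.* Each $H_w$ is affine in the values of $f$ at $w$ and its neighbors. Collecting coefficients gives

$$F=\sum_uf(u)Y_u,$$

where $f(*)Y_*=DY_*$ gathers the remaining terms and no $Y_u$ depends on $v$. By the estimates of Step 4, every $Y_u$ and its gradient are $O(1)$. For a node $u$, the support of $Y_u$ satisfies $\|z-Z_u\|\le\frac12+2\sqrt2<4$.

Put $w_*=1$, and define probabilities on the nodes by

$$w_u(z)\propto\exp\big(-4\varrho\,\rho(\|z-Z_u\|-5)\big).$$

Then $\|\nabla\log w_u\|\le8\varrho$. On the support of $Y_u$, the unnormalized weight of $u$ is $1$. There, by (11), a node at tree distance $t\ge324$ from $u$ has unnormalized weight at most $e^{-t}$. At most $3\cdot2^t$ nodes lie at distance $t$, so $w_u$ is bounded below by an absolute constant on this support.

We can thus choose an absolute $c_\star>0$ such that $c_\star|Y_u|\le w_u/2$ and $c_\star\|\nabla Y_u\|\le w_u$ everywhere, for all $u$. Set

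$$\pi_\theta(u,\pm)=\frac{w_u\pm c_\star Y_u}4.$$

These numbers are positive and sum to one. They satisfy $\|\nabla\log\pi_\theta\|\le2(8\varrho+1)\le18\varrho$, and they give the stated formula for $F$. ∎
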